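# The Exact Price of Differential Privacy for Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of $\varepsilon$-differentially private prediction with $N$ experts over $T$ rounds, against an oblivious adversary. For all $N\ge2$, $T\ge1$ and $\varepsilon\in(0,1]$, it equals
$$\min\Big\{T,\ \sqrt{T\log N}+\frac{\log N\cdot\log(N+\varepsilon T)}{\varepsilon}\Big\}$$
up to universal constants. Agarwal and Singh obtained the privacy term $N\log N\log^2T/\varepsilon$, and the best subsequent bound was tight only up to factors polylogarithmic in $N$ and $T$. We improve both the upper and the lower bound.

## 1 Introduction

Each decision of an online learner depends on the data seen so far, so a single personal record may influence a long series of public decisions. Differential privacy (Dwork et al., 2006) limits what the whole series reveals about that record. Agarwal and Singh (2017) showed that, with full information, this protection costs only an additive term in the regret. For *prediction with expert advice*, however, their term is at least linear in the number of experts. Asi et al. (2026) recently achieved regret $(\sqrt T+1/\varepsilon)\,\mathrm{polylog}(N,T)$ and left the logarithmic factors open.

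This paper finds the exact rate. Let $\mathrm{Reg}^*(N,T,\varepsilon)$ be the least worst-case expected regret of an $\varepsilon$-differentially private learner.

**Theorem 1.1.** *For all $N\ge2$, $T\ge1$ and $\varepsilon\in(0,1]$, with universal implied constants,*
$$\mathrm{Reg}^*(N,T,\varepsilon)=\Theta\Big(\min\Big\{T,\ \sqrt{T\log N}+\frac{\log N\cdot\log(N+\varepsilon T)}{\varepsilon}\Big\}\Big).$$

### 1.1 Upper Bound: The Optimal Additive Cost

Our algorithm (Theorem 3.1) retains the non-private term $\sqrt{T\log N}$. Privacy therefore costs only a constant factor whenever $\varepsilon\ge\log(NT)\sqrt{(\log N)/T}$. Table 1 also lists two consequences for other decision sets.

| Problem | Previous regret bounds | Our regret bound |
|---|---|---|
| $N$ experts | $\sqrt{T\log N}+\frac{N\log N\log^2T}{\varepsilon}$ (a); $\ (\sqrt T+\frac1\varepsilon)\,\mathrm{polylog}(N,T)$ (b) | $\sqrt{T\log N}+\frac{\log N\log(N+\varepsilon T)}{\varepsilon}$ |
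| Linear losses, $N$-dimensional cube | $\sqrt{NT}+\frac{N\log^2T}{\varepsilon}$ (a) | $\sqrt{NT}+\frac{N\log T}{\varepsilon}$ |
| Lipschitz losses, dimension $d$ | $\tilde O(d^2\sqrt T+d^5/\varepsilon)$ (b) | $\sqrt{dT\log T}+\frac{d^2\log^2T}{\varepsilon}$ |

*Table 1: Regret under pure differential privacy. (a) Agarwal and Singh (2017). (b) Asi et al. (2026).*

### 1.2 Lower Bounds: Both Logarithms Are Needed

We prove a lower bound of order $\min\{T,\log^2N/\varepsilon\}$, even when some expert is perfect (Theorem 5.1). This shows that the $\log^2N/\varepsilon$ term in the realizable bound of Asi et al. (2023b) is necessary. We also prove that two experts already force regret of order $\log(\varepsilon T)/\varepsilon$ (Theorem 5.2).

### 1.3 Related Work

Dwork et al. (2010) and Chan et al. (2011) introduced tree-based aggregation. Jain et al. (2012), Smith and Thakurta (2013), and Agarwal and Singh (2017) built private online learners on it. For large $N$, Asi et al. (2023a, 2024) used learners that switch rarely, at a privacy cost polynomial in $T$. Asi et al. (2023a) also showed that adaptive adversaries are strictly harder than oblivious ones. Asi et al. (2023b) and Li and Ye (2026) treated the case where the best expert has small loss.

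The closest work is Asi et al. (2026). They follow a small set of experts and pay for additions to it by profiting from experts that are rising. They use random thresholds, a soft-minimum potential and nested two-expert learners. Our upper bound shares these ideas, for which they have priority. Their pool has polylogarithmic size and is tracked by tree aggregation. Ours has constant size and is tracked by a different method.

### 1.4 Overview of Our Techniques

**Many experts.** We perturb cumulative gains with exponential noise and collect the experts that come close to the perturbed leader. A shift argument in the style of Kalai and Vempala (2005) shows that, in expectation, a constant fraction of them become clear leaders. Each change of clear leader lets us outgain the perturbed maximum. A pool of size $K$ thus earns $\Omega(K)$ units of the noise scale, while redrawing the noise costs only $O(\log K)$ units. After about $\log N$ pools, the surplus pays for forgetting all past data.

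**Two experts.** Tree aggregation is already optimal for releasing accurate running sums (Bairaktari et al., 2026; Harrison and Leeman, 2026). We instead release estimates that are inaccurate, but bounded and almost unbiased. We apply them within a private partition of time, as in Dwork et al. (2015).

**Lower bounds.** The first combines the classical halving adversary with group privacy. The second uses Gaussian integration by parts and Hilbert's inequality, as in the classical lower bound for triangular truncation (Kwapień and Pełczyński, 1970).

## 2 Model and Preliminaries

**Prediction with expert advice.** Gain vectors $g_1,\dots,g_T\in[0,1]^N$ are fixed in advance. In round $t$ the learner picks $i_t\in[N]$ and then sees $g_t$. Its regret is
$$\mathrm{Regret}=\max_i\sum_{t=1}^Tg_t(i)-\mathbb E\sum_{t=1}^Tg_t(i_t).$$
Losses in $[-1,1]^N$ reduce to this model by an affine map. Playing a point of the simplex is equivalent to picking an expert, since sampling from that point is post-processing.

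**Differential privacy.** Two gain sequences are *neighbors* if they differ in one round. A learner is $\varepsilon$-private if, on neighbors, the probabilities of any event about its entire output sequence are within a factor $e^\varepsilon$. Throughout, $\varepsilon\le1$.

**Noisy tests.** A *test at scale $\lambda$* of a number $q$ passes if $q+\nu\ge\nu_0$, where $\nu,\nu_0$ are independent $\mathrm{Lap}(\lambda)$ variables. Each test draws a new $\nu$. The threshold $\nu_0$ is redrawn after each pass. The tests sharing one threshold form a *run*.

**Fact 2.1** (Sparse vector; see Dwork and Roth, 2014, §3.6). *If every tested number changes by at most $\Delta$, the probability of any sequence of outcomes in a run changes by a factor of at most $e^{3\Delta/\lambda}$.*

The constant comes from shifting $\nu_0$ by $\Delta$ and the noise of the passing test by $2\Delta$.

**Notation.** Logarithms are natural, and $L=\lceil\log(3T)\rceil\ge2$.

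## 3 Full-Information Setting: A Pool of Constant Size

The following is our main upper bound. Fix $K=3000$. We do not optimize constants.

**Theorem 3.1.** *There is a universal constant $C$ such that, for every $\sigma\ge C\log(NT)/\varepsilon$, Algorithm 1 is $\varepsilon$-private and*
$$\mathrm{Regret}\le\sigma(\log N+20)+4K^3T/\sigma .$$

The algorithm uses a subroutine constructed in Section 4.

**Lemma 3.2** (Small pools). *For at most $K$ experts and any $R\ge2^{15}KL/\varepsilon$, there is an $\varepsilon$-private learner $\mathsf{Small}(\varepsilon,R)$ whose regret over the first $n$ rounds is at most $K(R+4n/R)$, for every $n\le T$.*

---

**Algorithm 1: Pool of perturbed leaders**

Set $M=\lceil\log N\rceil$ and $R=\sigma/K^2$. All tests have scale $\lambda=36K/\varepsilon$. Time is divided into *phases*, which are grouped into *epochs* of $M$ phases. Let $G_t(i)$ be the gain of expert $i$ from the start of the current epoch through round $t$.

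A phase that begins after round $s$ uses fresh randomness and runs as follows.

1. Draw independent exponentials $Z_1,\dots,Z_N$ of mean $\sigma$. Write $f_t(i)=G_t(i)+Z_i$.
2. Set $P=Q=\{\arg\max_if_s(i)\}$. We call $P$ the *pool*.
3. For $t=s,\dots,T-1$:
   - (a) For each $i\notin P$ in index order, provided $|P|<K$, test $f_t(i)-\max_{j\in P}f_t(j)+2\sigma$. On a pass, *admit* $i$ to $P$.
   - (b) For each $i\in P\setminus Q$ in index order, test $f_t(i)-\max_{j\in P\setminus\{i\}}f_t(j)-2\sigma$. On a pass, *promote* $i$ by adding it to $Q$.
   - (c) If $t=s$ or a test passed at this $t$, start a new copy of $\mathsf{Small}(\varepsilon/3,R)$ on $P$.
   - (d) Play round $t+1$ with the current copy. If $|P|=K$, declare the phase *full* and end it.

---

**Corollary 3.3.** *The following regret bounds are achievable with $\varepsilon$-privacy.*

1. ***Experts:*** *$O\big(\sqrt{T\log N}+\log N\log(N+\varepsilon T)/\varepsilon\big)$.*
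2. ***Polytopes:*** *the same bound, for linear losses bounded by $1$ in absolute value on a polytope with $N$ vertices.*
3. ***Lipschitz losses:*** *$O(\sqrt{dT\log T}+d^2\log^2T/\varepsilon)$, for $T\ge2$ and $1$-Lipschitz, $[0,1]$-valued losses on a subset of $\mathbb R^d$ of diameter at most $1$.*

The corollary is proved in the appendix.

### 3.1 Proof of Theorem 3.1

Choose $C$ large enough that
$$\sigma\ge\max\{2,\ \ 6KM/\varepsilon,\ \ 4\lambda\log(4KNT^2),\ \ 3\cdot2^{15}K^3L/\varepsilon\}.\tag{1}$$
The last condition allows the use of Lemma 3.2.

Steps (a) and (b) at time $t$ form *scan $t$*. The rounds played by one copy of $\mathsf{Small}$ form a *segment*. A phase has at most $2(K-1)$ passes, so it has at most $2K$ runs and $2K$ segments.

The *schedule* is the list of initial leaders and test outcomes. It determines all epochs, phases, pools and segments. It does not depend on the coins of $\mathsf{Small}$.

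**Privacy.** Take neighbors that differ in round $t_0$, and fix a schedule. Its probability is a product of one factor per phase. Only two kinds of factor can change.

*The phase containing round $t_0$.* Condition on $Z$. The initial leader is unchanged, and each tested number changes by at most $2$. By Fact 2.1, the factor changes by at most $e^{12K/\lambda}=e^{\varepsilon/3}$.

*A later phase of the same epoch.* Here $G'_t-G_t$ is a fixed vector $v\in[-1,1]^N$. Condition on the test noise, and let $P$ be the final pool prescribed by the schedule. Define $Z'_i=Z_i+1-v_i$ for $i\in P$, and $Z'_i=Z_i$ otherwise. Then
$$f'_t(i)=f_t(i)+1\quad(i\in P),\qquad f'_t(i)\le f_t(i)+1\quad(i\notin P).$$
Suppose $Z$ produces the prescribed phase on the first input. Under $Z'$ on the second input, the initial leader is the same, and tests of members of $P$ keep their values. Tests of other experts have no larger values, so they still fail. Hence $Z'$ produces the same phase.

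This translation increases at most $K$ coordinates, each by at most $2$. The factor therefore changes by at most $e^{2K/\sigma}$. (Ding et al. (2019) use such a shift to release gaps in noisy top-$k$ selection.) There are at most $M$ of these phases, and together they contribute at most $e^{\varepsilon/3}$ by (1).

Given the schedule, round $t_0$ affects only one copy of $\mathsf{Small}$, which contributes a further $e^{\varepsilon/3}$. The algorithm is therefore $\varepsilon$-private.

**Regret analysis.** Condition on the history before a phase that begins after round $s$. Let $u$ be its last scan, so that its last round is $\tau=u+1$. For $t\ge s$, keeping the phase's $Z$ and epoch start fixed, define
$$f_t^*=\max_if_t(i),\qquad d_t(i)=f_t(i)-\max_{j\ne i}f_t(j),\qquad\Phi_t=\sigma\log\sum_ie^{G_t(i)/\sigma}.$$
Each of these changes by at most $1$ per round.

Draw in advance a list of $4NT$ Laplace variables for the phase's tests. Call the list *good* if all entries have absolute value at most $\sigma/4$. By (1), it is good except with probability at most $1/(KT)$.

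For the next three lemmas, fix a good list. For every $Z$, a test of $q$ then passes if $q\ge\sigma/2$ and fails if $q<-\sigma/2$. Consequently, each scan $t$ that takes place has three properties.

- **(F1)** At its start, $P$ contains a maximizer of $f_t$. If $t>s$, it contains every $i$ with $d_t(i)\ge-\sigma$.
- **(F2)** An expert admitted in it has $d_t(i)\ge-5\sigma/2$.
- **(F3)** An expert with $d_t(i)\ge5\sigma/2$ belongs to $Q$ at its end.

For (F1) with $t>s$, such an expert has $d_{t-1}(i)\ge-3\sigma/2$. Scan $t-1$ did not fill the pool, so it admitted the expert if necessary. Properties (F2) and (F3) follow from (F1) and the accuracy of the tests.

In the lemmas, $P$ and $Q$ denote the final sets of the phase.

**Lemma 3.4** (Promotions give a surplus). *The sum, over the segments of the phase, of the gain of the best expert in that segment's pool is at least $f_u^*-f_s^*+\sigma(|Q|-2)$.*

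*Proof.* No promotion occurs in scan $s$, because the initial leader is in the pool. This settles the case $u=s$.

Otherwise, let $s=t_0<\dots<t_m=u$ be the restart times together with $u$. Define experts backwards. Let $j_m$ maximize $f_u$. For $1\le k<m$, put $j_k=j_{k+1}$ if $d_{t_k}(j_{k+1})\ge-\sigma$, and otherwise let $j_k$ maximize $f_{t_k}$.

Always $d_{t_k}(j_k)\ge-\sigma$, so $j_k$ is in the pool at the start of scan $t_k$ by (F1). The pool has not changed since the end of scan $t_{k-1}$. Thus following $j_k$ in rounds $(t_{k-1},t_k]$, and $j_m$ in round $u+1$, uses one pool member per segment. The resulting gain is at least
$$\sum_{k=1}^m\big(f_{t_k}(j_k)-f_{t_{k-1}}(j_k)\big)\ge f_u^*-f_s^*+\sum_{k=1}^{m-1}\big(f_{t_k}(j_k)-f_{t_k}(j_{k+1})\big).$$
A term of the last sum is zero if $j_k=j_{k+1}$, and exceeds $\sigma$ otherwise.

An expert promoted at time $t_k$ leads every other pool member by at least $3\sigma/2$, so it equals $j_k$. Hence $j_1,\dots,j_m$ contains at least $|Q|-1$ distinct experts, and has at least $|Q|-2$ switches. ∎

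**Lemma 3.5** (Admissions imply promotions). $\ \mathbb E|Q|\ge e^{-5}(K-1)\,\mathbb P(\text{full})$.

*Proof.* Say that $i$ is *close* at $t$ if $d_t(i)\ge-5\sigma/2$. Let $E_i$ be the set of $Z$ for which there is a $t\in[s,T-1]$ such that $i$ is close at $t$ and at most $K-2$ other experts have been close during $[s,t)$.

If the phase is full, (F2) shows that at least $K$ experts are close at some time. Order them by when this first happens. The first $K-1$ of them have $Z\in E_i$. Therefore $\sum_i\mathbb P(E_i)\ge(K-1)\mathbb P(\text{full})$.

Take $Z\in E_i$ with witness $t$, and increase $Z_i$ by $5\sigma$. Now $d_t(i)\ge5\sigma/2$, and no value $d_r(j)$ with $j\ne i$ has increased. At most $K-1$ experts are close before $t$, so by (F2) scan $t$ takes place. By (F3), $i\in Q$.

The translated set has probability $e^{-5}\mathbb P(E_i)$, so $\mathbb P(i\in Q)\ge e^{-5}\mathbb P(E_i)$. Sum over $i$. ∎

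**Lemma 3.6** (Cost of fresh noise). $\ \mathbb Ef_s^*\le\Phi_s+\sigma$ *and* $\mathbb E[\Phi_u-f_u^*]\le\sigma\log(2K)$.

*Proof.* A union bound gives $\mathbb P(f_s^*>\Phi_s+x)\le e^{-x/\sigma}$ for $x\ge0$, which proves the first claim.

The second claim must account for the dependence of $u$ on $Z$. Put $\pi_i=e^{(G_u(i)-f_u^*)/\sigma}\le1$. Obtain $Z'$ from $Z$ by redrawing coordinate $i$ independently, and let $P'$ be the final pool under $Z'$. Given $Z$, the event $G_u(i)+Z_i'>f_u^*$ has probability $\pi_i$.

Suppose this event occurs and $i$ belongs to neither $P$ nor $P'$. The two executions have the same initial leader, and every test of $i$ fails in both. By induction, all other tests have the same values and outcomes. Thus scan $u$ also takes place under $Z'$, where $i$ is the unique leader. This contradicts (F1).

It follows that $\mathbb E[\pi_i\mathbf 1_{i\notin P}]\le\mathbb P(i\in P')=\mathbb P(i\in P)$. Hence
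$$\mathbb E\,e^{(\Phi_u-f_u^*)/\sigma}=\mathbb E\sum_i\pi_i\le2\,\mathbb E|P|\le2K,$$
and Jensen's inequality completes the proof. ∎

We now combine the lemmas. Given the schedule, Lemma 3.2 bounds the total regret of the copies of $\mathsf{Small}$ in this phase by $2\sigma+4K^3(\tau-s)/\sigma$. Define
$$X=\sum_{t=s+1}^{\tau}g_t(i_t)-(\Phi_\tau-\Phi_s)+\frac{4K^3(\tau-s)}{\sigma}.$$
Since $\Phi_\tau\le\Phi_u+\sigma$, Lemmas 3.4–3.6 give, for every good list,
$$\mathbb EX\ge\sigma\big(e^{-5}(K-1)\mathbb P(\text{full})-\log(2K)-6\big)\ge\sigma\big(20\,\mathbb P(\text{full})-15\big).$$
For any list, $X-20\sigma\mathbf 1_{\rm full}\ge-T-20\sigma$. Averaging over the list therefore gives
$$\mathbb E[X-20\sigma\mathbf 1_{\rm full}]\ge-16\sigma.\tag{2}$$

Let $F\le T$ be the number of phases. Whether a phase begins is determined by the preceding history, so (2) may be summed over phases. All phases but the last are full, and hence
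$$\mathbb E\sum_{\rm phases}X\ge\sigma(4\,\mathbb EF-20).$$

Let $i^*$ be the best expert overall. Over an epoch, $\Phi$ increases by at least the gain of $i^*$ minus $\sigma\log N$. There are at most $1+F/M$ epochs. Therefore
$$\mathrm{Regret}\le\sigma\log N+\sigma\,\mathbb EF+\frac{4K^3T}{\sigma}-\sigma(4\,\mathbb EF-20)\le\sigma(\log N+20)+\frac{4K^3T}{\sigma}.\qquad∎$$

## 4 Differentially Private Learning with Two Experts

We state the two-expert problem as a betting game. The learner bets $x_t\in[-1,1]$, sees $y_t\in[-1,1]$, and earns $x_ty_t$.

**Theorem 4.1.** *For $R\ge2^{15}L/\varepsilon$, Algorithm 3 is $\varepsilon$-private, and for every $n\le T$,*
$$\Big|\sum_{t\le n}y_t\Big|-\mathbb E\sum_{t\le n}x_ty_t\le R+\frac4R\sum_{t\le n}y_t^2 .$$

For two experts, put $y_t=g_t(1)-g_t(2)$ and pick expert 1 with probability $(1+x_t)/2$. The regret is half the left side.

*Proof of Lemma 3.2.* Let learner 1 follow expert 1. Let learner $k$ choose between expert $k$ and the pick of learner $k-1$, using Theorem 4.1 with privacy $\varepsilon/K$. Given the outputs of the earlier learners, the input of learner $k$ is a fixed sequence, and neighbors change it in one round. Both the regrets and the privacy losses therefore add along the chain. Output the picks of the last learner. ∎

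**Corollary 4.2** (Cube). *For decisions in $[-1,1]^N$, linear losses with $\|l_t\|_1\le1$, and $T\ge2$, regret $O(\sqrt{NT}+N\log T/\varepsilon)$ is achievable with $\varepsilon$-privacy.*

The proof is in the appendix.

### 4.1 A Bounded, Almost Unbiased Counter

Call a real sequence $(u_t)$, with $u_t=0$ for $t\le0$, *almost increasing* if $u_s\le u_t+1$ whenever $s\le t$. For integers $j,t\ge0$, define
$$W_j(t)=\sum_{s=(\lfloor t/2^j\rfloor-1)2^j+1}^{t}e^{u_s},\qquad F_j(t)=\log\frac{W_{j+1}(t)}{W_j(t)} .$$

---

**Algorithm 2: Counter with $J$ levels**

1. Draw $j$ uniformly from $\{0,\dots,J-1\}$.
2. For each interval $I_k=[k2^j,(k+1)2^j)$, draw $\theta_k$ independently and uniformly from $[0,4]$.
3. At time $t\in I_k$, output $\hat u_t=J\log2-4J\cdot\mathbf 1\{\theta_k\le F_j(t)\}$.

---

**Lemma 4.3.** *On an almost increasing input, for $0\le t<2^J$,*
$$0\le u_t-\mathbb E\hat u_t\le2^{-J}\sum_{s=1}^te^{u_s}.$$
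*If the increments of two almost increasing inputs differ by at most $\rho$ in $\ell_1$, the probabilities of any finite output sequence are within a factor $e^{8\rho}$.*

*Proof.* On $I_k$, the difference $D=W_{j+1}(t)-W_j(t)$ is constant. It is a sum of $2^j$ or $2^{j+1}$ terms, all of which precede the terms of $W_j(t)$. Since $W_j(t)$ has at least $2^j$ terms, $0<D\le2eW_j(t)$. Thus $F_j(t)=\log(1+D/W_j(t))$ lies in $(0,2)$ and decreases on $I_k$.

Telescoping gives
$$\mathbb E\hat u_t=J\log2-\sum_{j<J}F_j(t)=J\log2-\log W_J(t)+\log W_0(t).$$
Here $W_0(t)=e^{u_t}$ and $W_J(t)=2^J+\sum_{s=1}^te^{u_s}$, which proves the first claim.

For the second, fix $j$. The outputs on $I_k$ depend only on the $u_s$ with $(k-3)2^j<s<(k+1)2^j$. Let $\rho_k$ be the $\ell_1$ difference of the increments on this range, so that $\sum_k\rho_k\le4\rho$. Multiplying all weights $e^{u'_s}$ by a common factor leaves $F_j$ unchanged. We may therefore assume $e^{u'_s}/e^{u_s}\in[1,e^{\rho_k}]$ on the range.

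On $I_k$, or on a prefix of it, the indicators form a string of ones followed by a string of zeros. The probability of such a string is one quarter of one of three quantities:
$$4-F_j(k2^j),\qquad F_j(t)=\int_0^1\frac{D\,dz}{W_j(t)+zD},$$
$$F_j(t-1)-F_j(t)=\int_0^1\frac{Dw\,dz}{(W+zw)(W+zw+D)},$$
where $W=W_j(t-1)$ and $w=e^{u_t}$.

The first quantity is at least $2$ and changes additively by at most $\rho_k$. In each integrand, the numerator and the denominator both change by factors in $[1,e^{2\rho_k}]$. So every probability changes by a factor of at most $e^{2\rho_k}$. Multiply over the independent intervals and average over $j$. ∎

### 4.2 Proof of Theorem 4.1

Set $h=28/\varepsilon$ and $J=8L$, and note that $R\ge1024hL$. Let $\Psi(z)=R\log\cosh(z/R)$.

The algorithm divides time into *blocks*. Within a block we number the rounds from 1, set $r_0=0$, and define
$$S_t=\sum_{s\le t}y_s,\qquad r_t=\mathrm{clip}_{[-h,h]}(r_{t-1}+y_t),\qquad o_t=r_{t-1}+y_t-r_t .$$
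Writing $o^\pm=\max(\pm o,0)$, put
$$V_t=\sum_{s\le t}|o_s|,\qquad A_t=2r_t+\sum_{s\le t}o_s^+,\qquad B_t=\sum_{s\le t}o_s^- .$$
Then $A_t-B_t=S_t+r_t$. Both $A_t/(4h)$ and $B_t/(4h)$ are almost increasing.

---

**Algorithm 3: Private betting**

Start with $z=0$. In each block:

1. Start independent counters on $A_t/(4h)$ and $B_t/(4h)$. Let $\hat v_t$ be $4h$ times the first output minus $4h$ times the second.
2. In round $t$, bet $x_t=\Psi'(z)+4\Psi''(z)\hat v_{t-1}$.
3. After seeing $y_t$, test $V_t-5hL$ at scale $h$. On a pass, add $S_t+\xi$ to $z$, with a fresh $\xi\sim\mathrm{Lap}(h)$, and end the block.

---

We have $|\hat v_t|\le16hJ\le R/8$ and $\Psi''=(1-\Psi'^2)/R$. The second term of the bet thus has magnitude at most $(1-\Psi'^2)/2\le1-|\Psi'|$, so the bet lies in $[-1,1]$.

**Privacy.** The bets are determined by the block boundaries, the counter outputs and the noisy block sums. The joint density of these is a product over blocks, and only the block containing the changed round is affected.

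By symmetry, suppose that one $y_t$ in that block increases, by at most $2$. Both $\mathrm{clip}(w)$ and $w-\mathrm{clip}(w)$ are nondecreasing in $w$. By induction, $r'_s\ge r_s$ and $o'_s\ge o_s$ for all $s$. Hence, for every $t$,
$$\sum_{s\le t}|o'_s-o_s|=(S'_t-S_t)-(r'_t-r_t)\le2 .$$

Thus $V_t$ changes by at most $2$, and the increments of $B$ change by at most $2$ in $\ell_1$. The increments of $A$ equal $2y_s-2o_s+o_s^+$, so they change by at most $8$ in $\ell_1$.

By Lemma 4.3, the counters have privacy losses $16/h$ and $4/h$. The tests lose $6/h$ by Fact 2.1, and the noisy sum loses $2/h$. The total is $28/h=\varepsilon$.

**Regret analysis.** Draw $2T$ test variables in advance. Except with probability $2Te^{-2L}\le2/(9T)$, all have magnitude at most $2hL$. The exceptional event adds at most $1$ to the regret. Fix test variables outside that event, which also fixes the blocks.

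A completed block has $V\ge hL$ at its end, and $V_t\le9hL+1$ always. Therefore $|S_t|\le10hL$ and $A_t,B_t\le12hL$. By Lemma 4.3,
$$|\mathbb E\hat v_t-(S_t+r_t)|\le4h\,2^{-8L}\,Te^{3L}\le h/T.\tag{3}$$

Since $r_to_t=h|o_t|$, we have
$$r_{t-1}y_t\ge\tfrac12(r_t^2-r_{t-1}^2-y_t^2)+h|o_t|,\qquad S_{t-1}y_t=\tfrac12(S_t^2-S_{t-1}^2-y_t^2).$$
Consider a block of length $m$, with final values $S$ and $V$. Its counters are independent of its initial state $z$. Summing the last display and using (3) and $\Psi''\le1/R$,
$$\mathbb E\Big[\sum_tx_ty_t\,\Big|\,z\Big]\ge\Psi'(z)S+\Psi''(z)(2S^2+4hV)-\frac4R\sum_ty_t^2-\frac{4hm}{RT}.\tag{4}$$

Next, $|\Psi'''|\le2\Psi''/R$ implies
$$\Psi(z+w)\le\Psi(z)+\Psi'(z)w+\tfrac12\Psi''(z)w^2e^{2|w|/R}.$$
For $w=S+\xi$, using $w^2\le2S^2+2\xi^2$,
$$\tfrac12\mathbb E\,w^2e^{2|w|/R}\le\frac{e^{20hL/R}}{(1-2h/R)^3}(S^2+2h^2)\le2S^2+4h^2 .$$
In a completed block $V\ge h$, so the first two terms on the right of (4) are at least $\mathbb E_\xi\Psi(z+S+\xi)-\Psi(z)$. For a final incomplete block, the same conclusion holds with $\xi=0$.

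Sum (4) over the blocks in the first $n$ rounds, now in global time:
$$\mathbb E\sum_{t\le n}x_ty_t\ge\mathbb E\,\Psi\Big(\sum_{t\le n}y_t+\sum_{\rm blocks}\xi\Big)-\frac4R\sum_{t\le n}y_t^2-1 .$$
By Jensen's inequality, the first term on the right is at least $|\sum_{t\le n}y_t|-R\log2$. Since $R\log2+2\le R$, the theorem follows. ∎

## 5 Lower Bounds

**Theorem 5.1** (Number of experts). *$\mathrm{Reg}^*(N,T,\varepsilon)=\Omega(\min\{T,\log^2N/\varepsilon\})$, even on sequences in which some expert gains $1$ in every round.*

**Theorem 5.2** (Horizon). *If $\varepsilon T\ge1$, then $\mathrm{Reg}^*(2,T,\varepsilon)\ge\log(\varepsilon T)/(112\varepsilon)$.*

The minimax regret is nondecreasing in $N$ and $T$, because we can duplicate experts and append all-one gain vectors.

### 5.1 Proof of Theorem 5.1

First suppose $\log N<32$. Let $n=\min\{T,\lfloor1/\varepsilon\rfloor\}$, and compare $n$ copies of $(1,0)$ with $n$ copies of $(0,1)$. By group privacy, the probabilities $q,q'$ of picking expert 2 in a given round satisfy $q\ge q'/e$. Thus $q+(1-q')\ge1/e$, and one of the two sequences gives regret at least $n/(2e)$.

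Now suppose $\log N\ge32$. Use $k$ stages of $m$ rounds each, where
$$k=\min\{T,\lfloor\tfrac14\log_2N\rfloor\},\qquad m=\min\{\lfloor T/k\rfloor,\lfloor\log N/(32\varepsilon)\rfloor\}.$$
Then $n=km=\Omega(\min\{T,\log^2N/\varepsilon\})$.

Give the experts independent lifetimes $\Lambda_i\in\{0,1,\dots\}$ with $\mathbb P(\Lambda_i\ge a)=N^{-1/2}2^{1-a}$ for $a\ge1$. In each round of stage $a$, expert $i$ gains $\mathbf 1\{\Lambda_i\ge a\}$. A perfect expert exists with probability at least $1-\exp(-N^{1/4})\ge3/4$.

Pick an independent uniform round in each stage $a$, and let $I_a$ be the expert played in it. The learner's expected gain is $m\,\mathbb EY$, where $Y=\sum_a\mathbf 1\{\Lambda_{I_a}\ge a\}$. Let $D$ be the number of distinct experts among $I_1,\dots,I_k$ that have positive lifetime.

*Privacy limits $D$.* For each $\Lambda$, group privacy bounds the law of $(I_a)$ by $e^{\varepsilon n}$ times its law on all-zero gains. Under the latter law, $(I_a)$ is independent of $\Lambda$, and each distinct expert contributes a factor of at most $2$ to the expectation of $N^{D/2}$. Hence $\mathbb EN^{D/2}\le e^{\varepsilon n}2^k$. By Jensen's inequality,
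$$\mathbb ED\le\frac{2k(\varepsilon m+\log2)}{\log N}\le\frac k8 .$$

*Each expert found is short-lived.* Call stage $a$ a *discovery* if $\Lambda_{I_a}\ge a$ and $I_a\notin\{I_1,\dots,I_{a-1}\}$. There are at most $D$ discoveries, and
$$Y\le\sum_{a\text{ a discovery}}(\Lambda_{I_a}-a+1).$$
The picks through stage $a$ depend on the lifetimes only through $(\min\{\Lambda_i,a\})_i$. Given these values and picks, the summand for a discovery has mean $2$. Thus $\mathbb EY\le2\,\mathbb ED\le k/4$.

The expected gain is therefore at most $n/4$. Conditioned on the existence of a perfect expert, it is at most $n/3$. So some sequence with a perfect expert gives regret at least $2n/3$. ∎

### 5.2 Proof of Theorem 5.2

Use gains $(\frac{1+y_t}2,\frac{1-y_t}2)$ with $y_t\in\{\pm1\}$, and encode the picks as $x_t\in\{\pm1\}$. Twice the regret is $|\sum_ty_t|-\mathbb E\sum_tx_ty_t$.

Use $n=\lfloor T/B\rfloor$ blocks of $B=\lfloor1/\varepsilon\rfloor$ rounds. Define $n\times n$ matrices by
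$$\Sigma_{bb}=\Gamma_{bb}=2,\qquad\Sigma_{bc}=\frac1{|b-c|},\qquad\Gamma_{bc}=\frac1{b-c}\qquad(b\ne c).$$
The matrix $\Sigma$ is positive definite, because it is Toeplitz with the positive symbol $2-2\log|2\sin(\theta/2)|$. Its entries sum to $2nH_n$, where $H_n$ is the $n$th harmonic number. Hilbert's inequality says that the off-diagonal part of $\Gamma$ has operator norm at most $\pi$. Hence $\|\Gamma\|\le\pi+2$.

Let $a=H_n/(196n)$. Draw $z\sim\mathcal N(0,a\Sigma)$ and put $\mu_b=\mathrm{clip}_{[-1,1]}(z_b)$. Given $z$, draw the $y_t$ independently, with mean $\mu_b$ in block $b$.

Let $p_z(x)$ be the probability of the output sequence $x$. Its derivative with respect to the mean of one $y_t$ is $(p_+-p_-)/2$, where $p_\pm$ are the probabilities with $y_t$ set to $\pm1$. Privacy gives
$$\tfrac12|p_+-p_-|\le\tfrac12(e^\varepsilon-1)\min(p_+,p_-)\le\varepsilon p_z(x).$$
Since $B\varepsilon\le1$, for almost every $z$ we may write $\partial_{z_c}p_z(x)=\xi_c(x,z)\,p_z(x)$ with $|\xi_c|\le1$.

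Let $\bar x_b$ be the average pick in block $b$, and put $m_b(z)=\mathbb E[\bar x_b\mid z]$. This function is Lipschitz, and $\partial_cm_b=\mathbb E[\bar x_b\xi_c\mid z]$. Because the learner is online, $\partial_cm_b=0$ for $c>b$. For $c\le b$, the matrices $\Sigma$ and $\Gamma$ agree. Gaussian integration by parts therefore gives
$$\sum_b\mathbb E[z_bm_b]=a\sum_{b,c}\Sigma_{bc}\,\mathbb E\,\partial_cm_b=a\,\mathbb E[\bar x^\top\Gamma\xi]\le(\pi+2)an .$$

Given $z$, the variable $y_t$ is independent of $x_t$, so $\mathbb E\sum_tx_ty_t=B\sum_b\mathbb E[\mu_bm_b]$. Jensen's inequality gives $\mathbb E|\sum_ty_t|\ge B\,\mathbb E|\sum_b\mu_b|$. Moreover,
$$\mathbb E|z_b-\mu_b|\le\tfrac14\mathbb Ez_b^2=\tfrac a2,\qquad\mathbb E\Big|\sum_bz_b\Big|=\sqrt{4anH_n/\pi}\ge\sqrt{anH_n}.$$
Combining these bounds,
$$2\,\mathbb E[\mathrm{Regret}]\ge B\big(\sqrt{anH_n}-(\pi+3)an\big)\ge BH_n\Big(\frac1{14}-\frac7{196}\Big)=\frac{BH_n}{28}.$$
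Finally, $B\ge1/(2\varepsilon)$ and $H_n\ge\log(n+1)\ge\log(\varepsilon T)$. ∎

### 5.3 Proof of Theorem 1.1

The upper bound follows from Corollary 3.3 and the trivial bound $T$. For the lower bound, we use the standard product inequality
$$\mathrm{Reg}^*(2^d,dn,\varepsilon)\ge d\,\mathrm{Reg}^*(2,n,\varepsilon).\tag{5}$$
To see it, index the experts by $d$-bit strings and play $d$ consecutive games, where gains in game $k$ depend only on bit $k$. Once the earlier games are fixed, the $k$th bit of the picks in game $k$ defines a private two-expert learner. Choose a bad sequence for that learner. The regrets of the games add.

Fair coin flips give $\mathrm{Reg}^*(2,n,\varepsilon)=\Omega(\sqrt n)$. Take $d=\min\{T,\lfloor\log_2N\rfloor\}$ and $n=\lfloor T/d\rfloor$. Then (5) gives the non-private bound $\Omega(\min\{T,\sqrt{T\log N}\})$.

If $\varepsilon T\le N^4$, then $\log(N+\varepsilon T)=O(\log N)$, and Theorem 5.1 supplies the privacy term, capped at $T$. Otherwise $\varepsilon n\ge\varepsilon T/(2N)\ge\sqrt{\varepsilon T}$, and (5) with Theorem 5.2 gives $\Omega(\log N\log(\varepsilon T)/\varepsilon)$. The larger of the private and non-private bounds has the claimed order. ∎

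## 6 Conclusion

Against oblivious adversaries, the minimax regret of prediction with expert advice under pure differential privacy is now determined up to universal constants for all $\varepsilon\le1$. The constants in our upper bound are large, and reducing them would be needed for practical use. We have not determined the exact rate under approximate privacy, or for curved decision sets such as the Euclidean ball. Our methods also leave open whether privacy has an additive cost for adversarial bandits.

## Appendix A: Proof of Corollary 3.3

**Experts.** Theorem 3.1 with $\sigma=\max\{\sqrt{T/\log N},\,C\log(NT)/\varepsilon\}$ gives
$$\mathrm{Regret}=O\big(\sqrt{T\log N}+\log N\log(NT)/\varepsilon\big).\tag{6}$$
If $\varepsilon^2T\ge1$, then $T\le(\varepsilon T)^2$ and (6) suffices. If $\varepsilon T\le2$, the trivial bound $T$ suffices.

In the remaining case we use the standard technique of amplification by subsampling. Put $B=\lceil1/(\varepsilon^2T)\rceil\le2/(\varepsilon^2T)$ and $\varepsilon'=\varepsilon B/2\le1$. Divide time into $T'=\lceil T/B\rceil\le2(\varepsilon T)^2$ batches of length $B$, padding with zero gains. Run the learner of (6) with parameters $T'$ and $\varepsilon'$. Repeat its pick throughout each batch, and then feed it one uniformly chosen gain vector from that batch.

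*Privacy.* Fix the samples from all unchanged batches. The probability of an output sequence is an average $p=\frac1B\sum_bp_b$ over the sample from the changed batch. A neighbor replaces one term by a number that is at most $e^{\varepsilon'}\min_bp_b$. Hence $p'-p\le(e^{\varepsilon'}-1)p/B\le\varepsilon p$.

*Regret.* The pick for a batch is independent of that batch's sample. The regret is therefore at most $B$ times the bound for the inner learner:
$$O\Big(B\sqrt{T'\log N}+\frac{B\log N\log(NT')}{\varepsilon'}\Big)=O\Big(\frac{\log N\log(N+\varepsilon T)}{\varepsilon}\Big).$$

**Polytopes.** Use the vertices as experts. A linear function attains its minimum at a vertex.

**Lipschitz losses.** As in Asi et al. (2026), use the points of a $1/T$-net as experts. There is such a net with at most $(3T)^d$ points, and restricting to it adds at most $1$ to the regret. ∎

## Appendix B: Proof of Corollary 4.2

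Independently in each round, replace $l_t$ by $\tilde l_t=\mathrm{sign}(l_t(i))\,e_i$ with probability $|l_t(i)|$, and by $0$ with the remaining probability. In each coordinate $i$, run Algorithm 3 with privacy $\varepsilon/2$ on the sequence $-\tilde l_t(i)$.

Changing one $\tilde l_t$ changes at most two of these sequences, each in one round. The combined learner is therefore $\varepsilon$-private.

The rounding is unbiased and independent of the current decision, and $\sum_{t,i}\tilde l_t(i)^2\le T$. By Theorem 4.1, the regret is at most $NR+4T/R$. Take $R=\max\{\sqrt{T/N},\,2^{16}L/\varepsilon\}$. ∎
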